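\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MWM}{\textsc{mwm}\xspace}
\newcommand{\MCM}{\textsc{mcm}\xspace}
\newcommand{\congest}{\textsf{CONGEST}\xspace}
\newcommand{\Search}{\textsc{Local-Search}\xspace}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}:}

\begin{document}
\title{$(1-\epsilon)$-Approximate Maximum Weighted Matching in the\\ Distributed Setting: A Short Proof via Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
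\maketitle

\begin{abstract}
Huang and Su \cite{HS23} proved that a $(1-\epsilon)$-approximate maximum weighted matching of a general graph, with integer weights bounded by $\poly(n)$, can be computed deterministically in $\poly(1/\epsilon,\log n)$ rounds of the \congest model. We give a short, elementary proof of this theorem. Our algorithm keeps many matchings at once, puts a price on each vertex that almost all of them cover, and lets each matching improve itself inside small subgraphs. The exchange argument behind Gallai's lemma shows that, once few improvements remain, one of the matchings is nearly optimal. The proof needs no blossoms, linear programming duality, augmenting path search, or diameter reduction. It cites two subroutines: maximal matching, and maximal independent set in graphs of small degree. The parallel and semi-streaming results of Huang and Su follow from the same algorithm. The degree of our polynomial is large, and we claim no improvement in running time.
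\end{abstract}

\section{Introduction}

Let $G=(V,E,w)$ be a graph with $n$ vertices, $m$ edges, and weights $w:E\to\{1,\dots,W\}$. The maximum weighted matching (\MWM) problem asks for a set of vertex-disjoint edges of largest total weight. With unit weights it is the maximum cardinality matching (\MCM) problem. A $(1-\epsilon)$-\MWM is a matching whose weight is at least $1-\epsilon$ times the optimum.

In the \congest model, $G$ is also the communication network. Computation proceeds in synchronous rounds, and an edge carries $O(\log n)$ bits in each direction per round. Only rounds are counted. As usual, a weight fits in a message, so $W\le\poly(n)$.

For a long time, a polynomial dependence on $1/\epsilon$ was known only for restricted graph classes. The previous results fall into three groups.

\begin{itemize}
\item Special graph classes, or exponential time. Algorithms with $\poly(1/\epsilon,\log n)$ rounds were given for bipartite graphs \cite{LPP15,AKO18} and minor-free graphs \cite{CS22}. Reducing general graphs to bipartite ones costs a factor of $2^{O(1/\epsilon)}$ in \cite{LPP15,FFK21}.

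\item Unweighted general graphs. Fischer, Mitrovi\'c, and Uitto \cite{FMU22} obtained the first polynomial bound, using a parallel depth-first search. Their approach was streamlined and accelerated in \cite{MMSS24,MS25}. Izumi, Kitamura, and Yamaguchi \cite{IKY25} derived a faster algorithm from a structure theorem for shortest alternating paths.

\item Weighted general graphs. Huang and Su \cite{HS23} obtained a polynomial bound by adapting the primal-dual blossom algorithm of Duan and Pettie \cite{DP14}. Their proof also uses the weight modifiers of \cite{CS22}, the diameter reduction of \cite{FFK21}, and a vertex-weighted form of the search of \cite{FMU22}.
\end{itemize}

We give a new proof of the main theorem of \cite{HS23} that depends on none of these results.

\begin{theorem}\label{thm:main}
For every $0<\epsilon<1$, a $(1-\epsilon)$-\MWM of a general graph with integer weights bounded by $\poly(n)$ can be computed by a deterministic \congest algorithm in $\poly(1/\epsilon,\log n)$ rounds.
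\end{theorem}

The other two results of \cite{HS23} follow by running the same algorithm in other models. They use a few more standard subroutines, which we state where they are needed.

\begin{corollary}\label{cor:pram}
For the same inputs, a deterministic \textsf{CREW PRAM} algorithm computes a $(1-\epsilon)$-\MWM with $O(m)$ processors and $\poly(1/\epsilon,\log n)$ span.
\end{corollary}

\begin{corollary}\label{cor:stream}
For the same inputs, a deterministic semi-streaming algorithm computes a $(1-\epsilon)$-\MWM with $\poly(1/\epsilon)$ passes and $n\cdot\log(2W)\cdot\poly(1/\epsilon)$ words of memory.
\end{corollary}

\subsection{Related Works and Other Approaches}

\begin{itemize}
\item Penalties on vertex loads. The work closest to ours is Chen's framework \cite{Che26} for the semi-streaming and dynamic models. It also penalizes only the vertex degrees, keeps them below capacity, and confines the effect of odd sets to small parts of the graph. Chen maintains a point of Edmonds' matching polytope \cite{Edm65} and finds the parts from minimum cuts in an auxiliary graph. The result is a fractional matching, which still has to be rounded. We maintain integral matchings throughout, and our small parts appear only in the analysis. Chen's bound of $O(\epsilon^{-2}\log(1/\epsilon))$ passes is far better than ours. Vertex prices are also familiar from auction algorithms for bipartite graphs; see \cite{ALT21}.

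\item Sampling and solving. Assadi \cite{Ass24} gave a very simple semi-streaming algorithm for $(1-\epsilon)$-\MWM. It repeatedly computes exact primal and dual solutions on a sample of the whole graph, a global step that has no apparent fast implementation in \congest.

\item Weight reductions. Gupta and Peng \cite{GP13} reduced the ratio between edge weights to $(1/\epsilon)^{O(1/\epsilon)}$. Bernstein et al.\ \cite{BCD25} reduced it to $\poly(1/\epsilon)$ by using overlapping weight classes. Our Section~\ref{sec:scaling} is a variant of their substitution argument, and it is short because we can afford factors of $\log W$. Bernstein and Chen \cite{BC26} removed the weights altogether in the dynamic model, by a primal-dual method with blossoms.
\end{itemize}

\subsection{Technique Overview}

After a reduction, the weights are integers of size at most $K=\poly(1/\epsilon,\log n)$, and we may lose $O(\log K)$ per edge of a maximum cardinality matching. We keep $K^2$ matchings. A vertex has price zero until all but $K$ of them cover it. From then on, each further matching raises its price by one. Every matching tries to maximize its \emph{profit}, which is its weight minus the prices of its vertices. This is a congestion game, so each improvement raises Rosenthal's potential \cite{Ros73}. A vertex with a positive price is covered by almost every matching. Hence, if all the matchings have nearly maximum profit, their average weight is nearly maximum too.

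The main question is why \emph{local} improvements suffice to maximize the profit of a matching $M$. An endpoint $v$ of a very profitable edge is missed by some matching $M'$, since its price would otherwise be too high. Switching $M$ along the path of $M\cup M'$ that starts at $v$ frees $v$. The switch costs almost nothing, because otherwise $M'$ would gain from the opposite switch.

This is an approximate form of the hypothesis of Gallai's lemma \cite{Gal63}: if every vertex of a connected graph is missed by some maximum matching, then no maximum matching misses two vertices. The standard exchange proof of that lemma carries over. It shows that two vertices connected by very profitable edges cannot be freed cheaply at the same time, so their paths must intersect. Almost all of these paths are short, and few of them pass through any one vertex. Therefore, apart from a few exceptional vertices, the very profitable edges form small components. On each small component, local search has already found the best solution.

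\paragraph{Organization} Section~\ref{sec:prelim} fixes the notation and states the two cited subroutines. Section~\ref{sec:scaling} reduces the problem to small weights. Section~\ref{sec:local} defines the local improvements and proves two exchange lemmas. Section~\ref{sec:alg} gives the algorithm for small weights and its analysis.

\section{Preliminaries and Assumptions}\label{sec:prelim}

We write $\mu(G)$ for the maximum weight and $\nu(G)$ for the maximum cardinality of a matching in $G$. For a function $g$ and a set $S$, we write $g(S)=\sum_{x\in S}g(x)$. Logarithms have base $2$, and $\oplus$ is the symmetric difference of edge sets.

\paragraph{Matchings and Switches} A matching \emph{covers} the endpoints of its edges and \emph{misses} all other vertices. For matchings $A$ and $B$, the \emph{components of $A\cup B$} are those of the graph $(V,A\cup B)$. Each is a cycle or a path, possibly a single vertex. Taking the edges of $A$ on some components and those of $B$ on the others gives a matching. A vertex missed by $A$ or by $B$ has degree at most one in $A\cup B$, so it is an end of a path component. We record a special case.

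\begin{observation}\label{obs:switch}
Suppose $B$ misses $v$, and let $P$ be the component of $A\cup B$ containing $v$. Then $P$ is a path that ends at $v$, and its edges lie in $A\oplus B$. Both $A\oplus P$ and $B\oplus P$ are matchings, and $A\oplus P$ misses $v$. For every function $g$ on the edges, $g(A\oplus P)+g(B\oplus P)=g(A)+g(B)$.
\end{observation}

\paragraph{Assumptions} The vertices have distinct $O(\log n)$-bit identifiers. They know $n$, $\epsilon$, and an upper bound $W\le\poly(n)$ on the weights. Larger weights with a known maximum $W$ can be rescaled to $\lfloor nw(e)/(\epsilon W)\rfloor$, as in \cite{DP14,HS23}, at a loss of at most $\epsilon\mu(G)/2$. We may assume $\epsilon\ge 1/(nW)$, since that accuracy already forces an optimal matching. All numbers below therefore fit in $O(\log n)$ bits.

\paragraph{Subroutines} The proof of Theorem~\ref{thm:main} cites only the following two results.

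\begin{theorem}[Fischer \cite{Fis17}]\label{thm:mm}
A maximal matching can be computed deterministically in $O(\log^3 n)$ \congest rounds.
\end{theorem}

\begin{theorem}[Linial \cite{Lin92}]\label{thm:mis}
A graph with degrees at most $\Delta$ and $O(\log n)$-bit identifiers can be properly colored with $O(\Delta^2)$ colors deterministically in $O(\log^*n)$ rounds. Scanning the color classes then gives a maximal independent set in $O(\Delta^2)$ more rounds. In each round, a node sends the same $O(\log n)$-bit message to all its neighbors.
\end{theorem}

\section{The Scaling Framework}\label{sec:scaling}

In Section~\ref{sec:alg} we give a procedure \Search. On a graph $F$ with integer weights in $[0,K]$, where $K\ge2$, it runs in $\poly(K,\log n)$ rounds and returns a matching of weight at least
\begin{equation}\label{eq:guarantee}
\mu(F)-110\,\nu(F)\log K .
\end{equation}
Here we derive Theorem~\ref{thm:main} from this guarantee. Let
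\[
s=\lceil\log W\rceil+1,\qquad \rho=\lceil 341s/\epsilon\rceil,\qquad K=\rho^3 .
\]
Algorithm~\ref{alg:scaling} goes through $s$ scales from heavy to light. In each scale it solves the problem on a wide window of weights, but commits only to the heaviest edges of the solution. In scale $\omega$, all remaining edges weigh at most $\omega$, and we call an edge \emph{heavy} if it weighs more than $\omega/2$.

\begin{algorithm}[ht]
\caption{The scaling framework}\label{alg:scaling}
\begin{algorithmic}[1]
\State $F\gets G$.
\For{$\omega=2^{s-1},2^{s-2},\dots,1$}
\State Let $F_\omega$ consist of the edges of $F$ of weight more than $\omega/\rho$.
\State Run \Search on $F_\omega$ with the weights $\lfloor Kw(e)/\omega\rfloor$, obtaining a matching $A$.
\State Add the heavy edges of $A$ to the output, and delete their endpoints from $F$.
\State Delete all remaining heavy edges from $F$.
\EndFor
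\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:scaling}
Given \eqref{eq:guarantee}, Algorithm~\ref{alg:scaling} outputs a $(1-\epsilon)$-\MWM of $G$.
\end{lemma}

\begin{proof}
Write $\mu=\mu(G)$, and measure all weights with $w$. The output is a matching, and $F$ has no edges at the end. It suffices to show that in each scale, $\mu(F)$ drops by at most the weight added to the output plus $341\mu/\rho$.

The edges of $F_\omega$ weigh more than $\omega/\rho$, so $\nu(F_\omega)\le\rho\mu/\omega$. Rounding loses at most $\omega/K$ per edge. Hence \eqref{eq:guarantee} gives
\[
\eta:=\mu(F_\omega)-w(A)\le\frac{\omega}{K}\,(1+110\log K)\,\nu(F_\omega)\le\frac{333\log\rho}{\rho^2}\,\mu\le\frac{333\mu}{\rho}.
\]

Split an optimal matching of $F$ into the part $J$ that lies in $F_\omega$ and the rest $D$. Let $C$ be the union of the components of $A\cup J$ that contain a heavy edge. A matching has at most $2\mu/\omega$ heavy edges, so there are at most $4\mu/\omega$ such components. Since $(A\setminus C)\cup(J\cap C)$ is a matching of $F_\omega$, we have $w(J\cap C)-w(A\cap C)\le\eta$. So the matching $J'=(J\setminus C)\cup(A\cap C)$ weighs at least $w(J)-\eta$. Its heavy edges are exactly those of $A$.

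An edge of $D$ can touch $J'$ only at a vertex of $C$ that $J$ misses, and each component has at most two such vertices. These edges of $D$ weigh at most $2\cdot(4\mu/\omega)\cdot(\omega/\rho)=8\mu/\rho$ in total. Adding the other edges of $D$ to $J'$ gives a matching of weight at least $\mu(F)-341\mu/\rho$. Its heavy edges are the ones output in this scale, and all its other edges remain in $F$.
\end{proof}

\section{Prices and Local Improvements}\label{sec:local}

From now on, $G$ has integer weights in $[0,K]$ for an integer $K\ge2$. We write $\mu=\mu(G)$ and $\nu=\nu(G)$, and set
\[
R=K^2,\qquad L=K^3 .
\]

\paragraph{Prices and the Potential} The algorithm maintains matchings $M_1,\dots,M_R$, which may share edges. Let $d(v)$ be the number of them that cover $v$, and let $d_i(v)$ be the same count with $M_i$ left out. Put $p(k)=\max\{0,\,k-(R-K)\}$. The \emph{price} of a vertex and the \emph{profit} of an edge, as seen by $M_i$, are
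\[
y_i(v)=p(d_i(v)),\qquad g_i(uv)=w(uv)-y_i(u)-y_i(v).
\]
Note that $0\le y_i(v)\le K-1$ and $|y_i(v)-y_j(v)|\le1$. The \emph{potential} is
\[
\Phi=\sum_{i=1}^R w(M_i)-\sum_{v\in V}\ \sum_{k=0}^{d(v)-1}p(k).
\]
The function $g_i$ does not depend on $M_i$, and neither does $\Phi-g_i(M_i)$. Thus, replacing $M_i$ by a matching $A$ changes $\Phi$ by exactly $g_i(A)-g_i(M_i)$.

\begin{definition}[Chains and regions]
A \emph{chain} is a component of some $M_i\cup M_j$ that has at most $L$ vertices, where $i=j$ is allowed. Let $U(v)$ be the set of vertices of all chains that intersect a chain containing $v$. The \emph{region} $H(uv)$ of an edge $uv$ is the union of the induced subgraphs $G[U(u)]$ and $G[U(v)]$ with the edge $uv$ itself.
\end{definition}

Chains are the short Kempe chains of edge coloring, with the matchings as colors. The chains containing a given vertex have at most $R^2L=K^7$ vertices in total. Therefore
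\begin{equation}\label{eq:U}
v\in U(v),\qquad |U(v)|\le K^{14},\qquad u\in U(v)\iff v\in U(u).
\end{equation}

\begin{definition}[Stable edges]
An \emph{improvement} at an edge $e$ replaces one matching $M_i$ by a matching $A$ such that $A\oplus M_i\subseteq E(H(e))$ and $g_i(A)>g_i(M_i)$. The edge $e$ is \emph{stable} if there is no improvement at $e$.
\end{definition}

The first exchange lemma says that a chain frees its end at a cost of at most $2$.

\begin{lemma}\label{lem:free}
Let $v$ be an endpoint of a stable edge. Suppose that $M_j$ misses $v$, and that the component $P$ of $M_i\cup M_j$ containing $v$ is a chain. Then $g_i(M_i\oplus P)\ge g_i(M_i)-2$.
\end{lemma}

\begin{proof}
For a function $g$ on the edges, put $\delta(g)=g(P\cap M_i)-g(P\cap M_j)$. The path $P$ lies in $G[U(v)]$, so replacing $M_j$ by $M_j\oplus P$ is not an improvement. This means $\delta(g_j)\le0$. The prices of the interior vertices of $P$ cancel in both $\delta(g_i)$ and $\delta(g_j)$. At each end of $P$, the prices $y_i$ and $y_j$ differ by at most $1$. Hence $g_i(M_i)-g_i(M_i\oplus P)=\delta(g_i)\le2$.
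\end{proof}

The second is a quantitative form of Gallai's argument. We halve the path in each step, so that only logarithmically many errors add up.

\begin{lemma}\label{lem:gallai}
Fix $i$, and let $H$ be the region of a stable edge. Call a matching $A$ \emph{admissible} if $A\oplus M_i\subseteq E(H)$, and define its \emph{cost} as $g_i(M_i)-g_i(A)$. Let $v_0,\dots,v_\ell$ be a path in $H$, with $\ell\ge1$. Suppose that
\begin{enumerate}
\item each $v_k$ is missed by an admissible matching of cost at most $2$, and
\item some admissible matching of cost at most $4$ misses both $v_0$ and $v_\ell$.
\end{enumerate}
Then some edge $e$ of the path has $g_i(e)\le4+2\lceil\log\ell\rceil$.
\end{lemma}

\begin{proof}
By stability, every admissible matching has nonnegative cost.

Suppose that an admissible matching $A$ of cost $c$ misses $v_a$ and $v_b$, where $b-a\ge2$. Let $k=\lfloor(a+b)/2\rfloor$, and let $B$ be an admissible matching of cost at most $2$ that misses $v_k$. Let $P$ be the component of $A\cup B$ containing $v_k$. By Observation~\ref{obs:switch}, the matchings $A\oplus P$ and $B\oplus P$ are admissible, and their costs sum to at most $c+2$. So $A\oplus P$ has cost at most $c+2$, and it misses $v_k$.

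Since $A$ misses $v_a$ and $v_b$, each of them can lie on $P$ only as the end opposite to $v_k$. Thus at least one of them is not on $P$, and $A\oplus P$ misses it too. We have reduced the gap between the two missed indices to at most $\lceil(b-a)/2\rceil$, at an extra cost of at most $2$.

Start from $(a,b)=(0,\ell)$. After at most $\lceil\log\ell\rceil$ steps, we have an admissible matching $A$ of cost at most $4+2\lceil\log\ell\rceil$ that misses both endpoints of an edge $e$ of the path. The matching $A\cup\{e\}$ is admissible, so its cost is nonnegative. This gives the bound on $g_i(e)$.
\end{proof}

\section{The Local Search}\label{sec:alg}

This section establishes the guarantee used in Section~\ref{sec:scaling}.

\begin{theorem}\label{thm:search}
Let $K\ge2$ be an integer, and let $G$ have integer weights in $[0,K]$. Algorithm~\ref{alg:search} runs deterministically in $\poly(K,\log n)$ \congest rounds and returns a matching of weight at least $\mu-110\,\nu\log K$.
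\end{theorem}

\begin{algorithm}[ht]
\caption{\Search}\label{alg:search}
\begin{algorithmic}[1]
\State $M_1,\dots,M_R\gets\emptyset$.
\Statex $\triangleright$ \textbf{Step 1:} Improve the matchings.
\For{$2K^{32}$ iterations}
\State Compute a maximal matching $N$ among the edges that are not stable.
\State Compute a maximal subset $I\subseteq N$ whose regions are pairwise vertex-disjoint.
\State Perform one improvement at each edge of $I$, all at the same time.
\EndFor
\Statex $\triangleright$ \textbf{Step 2:} Merge the matchings.
\State $A\gets M_1$.
\For{$i=2,\dots,R$}
\State $A\gets\textsc{Merge}(A,M_i)$. \Comment{See Lemma~\ref{lem:merge}.}
\EndFor
\State \Return $A$.
\end{algorithmic}
\end{algorithm}

Step 1 makes one of the matchings nearly optimal. Finding out which one would need global communication, so Step 2 combines them locally instead.

\subsection{Correctness of Theorem~\ref{thm:search}}

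Call an iteration \emph{quiet} if $|N|\le\nu/K$. The algorithm does not need to recognize such an iteration.

\begin{lemma}\label{lem:quiet}
Each $M_i$ remains a matching, $\Phi$ never decreases, and some iteration is quiet.
\end{lemma}

\begin{proof}
The regions of $I$ are vertex-disjoint, so the edges at any vertex are changed by at most one improvement. Hence each $M_i$ remains a matching. Since $\Phi$ is a sum of edge terms and vertex terms, the gains of the improvements add up. They are positive integers, so $\Phi$ grows by at least $|I|$.

By \eqref{eq:U}, a region has at most $2K^{14}$ vertices, and a vertex lies in the regions of at most $K^{14}$ edges of the matching $N$. So $|I|\ge|N|/(2K^{28})$, and an iteration that is not quiet raises $\Phi$ by more than $\nu/(2K^{29})$. Initially $\Phi=0$, and always $\Phi\le RK\nu=K^3\nu$. Thus one of the $2K^{32}$ iterations is quiet.
\end{proof}

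The next three lemmas refer to the state at the start of a quiet iteration. Fix an index $i$, and write $M=M_i$ and $g=g_i$.

Let $X$ consist of the endpoints of $N$ together with the ends of all path components of $M\cup M_j$, over all $j$, that have more than $L$ vertices. Each $M\cup M_j$ covers at most $4\nu$ vertices, so it has at most $4\nu/L$ such components. Therefore
\begin{equation}\label{eq:X}
|X|\le\frac{2\nu}{K}+R\cdot\frac{8\nu}{L}=\frac{10\nu}{K}.
\end{equation}
Since $N$ is maximal, every edge with no endpoint in $X$ is stable.

Let $\theta=4+2\lceil14\log K\rceil$. Let $G^+$ be the graph formed by the edges $e$ that have $g(e)>\theta$ and no endpoint in $X$; its vertices are the endpoints of these edges. Every vertex $v$ of $G^+$ is missed by some $M_j$, because otherwise $y_i(v)=K-1$ and all edges at $v$ have profit at most $1$. Choose such a $j$ for each $v$, and let $P_v$ be the component of $M\cup M_j$ containing $v$. It is a path that ends at $v$, and it is a chain because $v\notin X$.

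\begin{lemma}\label{lem:meet}
If $u$ and $v$ lie in the same component of $G^+$, then $P_u$ and $P_v$ share a vertex.
\end{lemma}

\begin{proof}
Suppose not. Choose a counterexample at the smallest distance $\ell\ge1$ in $G^+$, and let $u=v_0,\dots,v_\ell=v$ be a shortest path between them. Let $H$ be the region of the stable edge $v_0v_1$.

We claim that $H$ contains this path and all the chains $P_{v_k}$, and that $\ell\le K^{14}$. For $\ell=1$ this holds by the definition of a region. For $\ell\ge2$, every $v_k$ is at distance less than $\ell$ from $v_1$. By the choice of $\ell$, each $P_{v_k}$ then intersects $P_{v_1}$, so its vertices lie in $U(v_1)$. The claim follows from \eqref{eq:U}.

Now apply Lemma~\ref{lem:gallai}. By Lemma~\ref{lem:free}, each $M\oplus P_{v_k}$ is an admissible matching of cost at most $2$, and it misses $v_k$. As $P_u$ and $P_v$ are vertex-disjoint, $M\oplus P_u\oplus P_v$ is an admissible matching of cost at most $4$ that misses $u$ and $v$. So some edge of the path has profit at most $\theta$, contrary to the definition of $G^+$.
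\end{proof}

Each component of $G^+$ thus lies inside a region, where $M$ is already optimal. We add up over the components.

\begin{lemma}\label{lem:profit}
Every matching $M^*$ satisfies $g(M^*)\le g(M)+(2\theta+30)\nu$.
\end{lemma}

\begin{proof}
Let $S$ be a component of $G^+$. Let $M^*_S=M^*\cap E(S)$, and let $M_S$ be the set of edges of $M$ with at least one endpoint in $S$. Fix a vertex $u$ of $S$. By Lemma~\ref{lem:meet}, for every vertex $v$ of $S$ the graph $G[U(u)]$ contains $P_v$. In particular it contains $v$ and the edge of $M$ at $v$, if there is one. So the matching $(M\setminus M_S)\cup M^*_S$ differs from $M$ only inside $G[U(u)]$. Since $u$ is an endpoint of a stable edge,
\begin{equation}\label{eq:a}
g(M^*_S)\le g(M_S).
\end{equation}

An edge of $M^*$ outside $G^+$ either has profit at most $\theta$, or touches $X$ and has profit at most $K$. Hence
\begin{equation}\label{eq:b}
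g(M^*)\le\sum_S g(M^*_S)+\theta\nu+K|X|.
\end{equation}

An edge $e\in M$ belongs to zero, one, or two of the sets $M_S$. If it belongs to two, then it avoids $X$ and is not in $G^+$, so $g(e)\le\theta$. Suppose it belongs to none. If $e$ touches $X$, we use $g(e)\ge-2K$. Otherwise $e$ is stable, so deleting it from $M$ is not an improvement, and $g(e)\ge0$. Hence
\begin{equation}\label{eq:c}
\sum_S g(M_S)\le g(M)+\theta\nu+2K|X|.
\end{equation}
Combining \eqref{eq:a}, \eqref{eq:b}, and \eqref{eq:c} with \eqref{eq:X} proves the lemma.
\end{proof}

Lemma~\ref{lem:profit} holds for every index $i$. We now pass from profits back to weights.

\begin{lemma}\label{lem:potential}
$\Phi\ge R\,\bigl(\mu-(2\theta+38)\nu\bigr)$.
\end{lemma}

\begin{proof}
Let $T=\{v: d(v)>R-K\}$. Since $\sum_v d(v)\le2R\nu$ and $R-K\ge R/2$, we have $|T|\le4\nu$. All prices are zero outside $T$ and at most $K$ on $T$. Applying Lemma~\ref{lem:profit} to a maximum weighted matching $M^*$ gives, for every $i$,
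\begin{align*}
\mu-w(M_i)&=g_i(M^*)-g_i(M_i)+y_i(V(M^*))-y_i(V(M_i))\\
&\le(2\theta+30)\nu+K\,|T\setminus V(M_i)|.
\end{align*}
A vertex of $T$ is missed by fewer than $K$ matchings, so the last terms sum over $i$ to at most $K^2|T|\le4R\nu$. Thus $\sum_i w(M_i)\ge R(\mu-(2\theta+34)\nu)$. Finally, the sum $\sum_{k<d(v)}p(k)$ is zero outside $T$ and at most $K^2$ on $T$. So $\Phi\ge\sum_i w(M_i)-4R\nu$.
\end{proof}

The potential never decreases, and it is at most $\sum_i w(M_i)$. So at the end of Step 1,
\begin{equation}\label{eq:best}
\max_i w(M_i)\ge\mu-(2\theta+38)\nu .
\end{equation}
Step 2 uses the standard device of cutting long paths and cycles into short pieces.

\begin{lemma}\label{lem:merge}
Given matchings $A$ and $B$, a matching $\textsc{Merge}(A,B)$ of weight at least $\max\{w(A),w(B)\}-4\nu/R$ can be computed deterministically in $\poly(K)\cdot\log^*n$ rounds.
\end{lemma}

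\begin{proof}
Measure distances in $A\cup B$. Among the vertices of components with more than $L$ vertices, choose a maximal set $Z$ with pairwise distances greater than $2L$. This is a maximal independent set in a graph of degree at most $4L$. One round in that graph can be simulated along $A\cup B$ in $\poly(L)$ rounds, so Theorem~\ref{thm:mis} applies.

The balls of radius $L$ around the vertices of $Z$ are disjoint, and each has more than $L$ vertices. Hence $|Z|\le4\nu/L$. Delete the edges at $Z$ from both matchings. Each of them loses weight at most $K|Z|\le4\nu/R$. Every remaining component has at most $4L$ vertices, since the middle vertex of a longer one could be added to $Z$. In each component, keep the heavier of the two matchings.
\end{proof}

The $R-1$ merges lose at most $4\nu$ in total. By \eqref{eq:best}, the output weighs at least $\mu-(2\theta+42)\nu$. Since $\theta\le6+28\log K$ and $\log K\ge1$, we have $2\theta+42\le110\log K$. This proves the weight bound of Theorem~\ref{thm:search}.

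\subsection{Implementation Details of Algorithm~\ref{alg:search} in \textsf{CONGEST}}

\begin{lemma}\label{lem:impl}
An iteration of Step 1 takes $\poly(K)\cdot\log^*n+O(\log^3n)$ rounds.
\end{lemma}

\begin{proof}
For each pair $i,j$, every vertex explores $M_i\cup M_j$ to distance $L$ and learns whether its component is a chain.

Suppose that every vertex holds $\poly(K)$ words. Each vertex sends these words along all its chains, and then sends everything it has received along all its chains again. Afterwards, each $v$ has the words of all vertices of $U(v)$. A vertex shares a chain with at most $K^7$ vertices, so this takes $\poly(K)$ rounds. We call this operation a \emph{gather}.

In a first gather, each vertex announces its identifier and its partners in $M_1,\dots,M_R$. In a second, each $v$ announces $U(v)$. By the symmetry in \eqref{eq:U}, a vertex $x$ now knows all the sets $U(v)$ that contain it. In a third gather, $x$ announces its edges into these sets, with their weights; there are at most $K^{28}$ of them. Now each $v$ knows $G[U(v)]$ and the partners and prices of all vertices in it. It sends these $\poly(K)$ words to all its neighbors. Both endpoints of an edge $e$ then know $H(e)$ and decide locally whether $e$ is stable. If it is not, they select the same improvement by a fixed rule.

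We compute $N$ by Theorem~\ref{thm:mm}. The set $I$ is a maximal independent set in the graph on $N$ that joins two edges when their regions intersect. This graph has degree at most $2K^{28}$. One round in it is simulated by two consecutive gathers, which relay each message through a common vertex of the two regions. So Theorem~\ref{thm:mis} applies. A last gather announces the chosen improvements to the vertices of their regions.
\end{proof}

\subsection{Runtime Analysis}

\begin{proof}[Proof of Theorems~\ref{thm:search} and~\ref{thm:main}]
Algorithm~\ref{alg:search} performs $2K^{32}$ iterations and $R-1$ merges. By Lemmas~\ref{lem:merge} and~\ref{lem:impl}, it takes $\poly(K,\log n)$ rounds, which completes the proof of Theorem~\ref{thm:search}. Algorithm~\ref{alg:scaling} calls it $s=O(\log n)$ times, with $K=O((\log n/\epsilon)^3)$, and needs $O(1)$ further rounds per scale. By Lemma~\ref{lem:scaling}, its output is a $(1-\epsilon)$-\MWM.
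\end{proof}

\subsection{Algorithm~\ref{alg:search} in the \textsf{CREW PRAM} Model}

\begin{proof}[Proof of Corollary~\ref{cor:pram}]
Discard isolated vertices and sort the edge list. One processor per vertex builds $U(v)$ by following the matchings, and finds the edges of $G[U(v)]$ by binary search. One processor per edge $e$ tests stability. For each $i$, it removes from $H(e)$ the vertices that $M_i$ covers by edges outside $H(e)$, and computes a matching of maximum profit in the rest. This takes $\poly(K)$ time, since an exact \MWM can be found in polynomial time \cite{Edm65}.

A maximal matching \cite{IS86} and a maximal independent set \cite{GS89} can be computed deterministically in polylogarithmic time, with a number of processors linear in the size of the graph. Our independent set instances have size $n\cdot\poly(K)$, so $O(m)$ processors handle them with a slowdown of $\poly(K)$. All other steps need $\poly(K)$ operations per vertex or edge.
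\end{proof}

\begin{thebibliography}{MMSS24}\small

\bibitem[AKO18]{AKO18} M.~Ahmadi, F.~Kuhn, and R.~Oshman. Distributed approximate maximum matching in the CONGEST model. In \emph{DISC}, 2018.

\bibitem[ALT21]{ALT21} S.~Assadi, S.~C.~Liu, and R.~E.~Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. In \emph{SOSA}, 2021.

\bibitem[Ass24]{Ass24} S.~Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In \emph{SOSA}, 2024. arXiv:2307.02968.

\bibitem[BC26]{BC26} A.~Bernstein and J.~Chen. From unweighted to weighted dynamic matching in non-bipartite graphs: A low-loss reduction. In \emph{SODA}, 2026. arXiv:2510.19049.

\bibitem[BCD+25]{BCD25} A.~Bernstein, J.~Chen, A.~Dudeja, Z.~Langley, A.~Sidford, and T.-W.~Tu. Matching composition and efficient weight reduction in dynamic matching. In \emph{SODA}, 2025. arXiv:2410.18936.

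\bibitem[Che26]{Che26} J.~Chen. Faster semi-streaming and dynamic approximate maximum weight matchings in general graphs: A unified framework. arXiv:2611.02105, 2026.

\bibitem[CS22]{CS22} Y.-J.~Chang and H.-H.~Su. Narrowing the LOCAL--CONGEST gaps in sparse networks via expander decompositions. In \emph{PODC}, 2022.

\bibitem[DP14]{DP14} R.~Duan and S.~Pettie. Linear-time approximation for maximum weight matching. \emph{J.~ACM}, 61(1), 2014.

\bibitem[Edm65]{Edm65} J.~Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{J.~Res.\ Nat.\ Bur.\ Standards}, 69B, 1965.

\bibitem[FFK21]{FFK21} S.~Faour, M.~Fuchs, and F.~Kuhn. Distributed CONGEST approximation of weighted vertex covers and matchings. In \emph{OPODIS}, 2021.

\bibitem[Fis17]{Fis17} M.~Fischer. Improved deterministic distributed matching via rounding. In \emph{DISC}, 2017. arXiv:1703.00900.

\bibitem[FMU22]{FMU22} M.~Fischer, S.~Mitrovi\'c, and J.~Uitto. Deterministic $(1+\epsilon)$-approximate maximum matching with $\poly(1/\epsilon)$ passes in the semi-streaming model and beyond. In \emph{STOC}, 2022.

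\bibitem[Gal63]{Gal63} T.~Gallai. Neuer Beweis eines Tutte'schen Satzes. \emph{Magyar Tud.\ Akad.\ Mat.\ Kutat\'o Int.\ K\"ozl.}, 8, 1963.

\bibitem[GP13]{GP13} M.~Gupta and R.~Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. In \emph{FOCS}, 2013.

\bibitem[GS89]{GS89} M.~Goldberg and T.~Spencer. A new parallel algorithm for the maximal independent set problem. \emph{SIAM J.~Comput.}, 18(2), 1989.

\bibitem[HS23]{HS23} S.-E.~Huang and H.-H.~Su. $(1-\epsilon)$-approximate maximum weighted matching in distributed, parallel, and semi-streaming settings. arXiv:2212.14425. Preliminary version in \emph{PODC}, 2023.

\bibitem[IKY25]{IKY25} T.~Izumi, N.~Kitamura, and Y.~Yamaguchi. Forgetting alternation and blossoms: A new framework for fast matching augmentation and its applications to sequential/distributed/streaming computation. arXiv:2511.08210, 2025.

\bibitem[IS86]{IS86} A.~Israeli and Y.~Shiloach. An improved parallel algorithm for maximal matching. \emph{Inform.\ Process.\ Lett.}, 22(2), 1986.

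\bibitem[Lin92]{Lin92} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J.~Comput.}, 21(1), 1992.

\bibitem[LPP15]{LPP15} Z.~Lotker, B.~Patt-Shamir, and S.~Pettie. Improved distributed approximate matching. \emph{J.~ACM}, 62(5), 2015.

\bibitem[MMSS24]{MMSS24} S.~Mitrovi\'c, A.~Mukherjee, P.~Sankowski, and W.-H.~Sheu. Faster semi-streaming matchings via alternating trees. arXiv:2412.19057, 2024.

\bibitem[MS25]{MS25} S.~Mitrovi\'c and W.-H.~Sheu. A framework for boosting matching approximation: parallel, distributed, and dynamic. arXiv:2503.01147, 2025.

\bibitem[Ros73]{Ros73} R.~W.~Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{Internat.\ J.~Game Theory}, 2, 1973.

\end{thebibliography}

\appendix
\section{The Semi-Streaming Model}

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
The matchings $M_i$ and the graphs $G[U(v)]$ fit in $n\cdot\poly(K)$ words. An iteration of Step 1 takes two passes. The first stores the graphs $G[U(v)]$. The second tests each arriving edge for stability and builds $N$ greedily. The remaining steps use only stored data, and membership in $F_\omega$ can be tested when an edge arrives. Thus Algorithm~\ref{alg:scaling} needs $\poly(1/\epsilon,\log W)$ passes and $n\cdot\poly(1/\epsilon,\log W)$ words. Its analysis uses only that the weights lie in $[1,W]$, not that they are integers.

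To remove $W$ from the number of passes, we follow \cite{HS23} and apply the reduction of Gupta and Peng \cite{GP13}. It defines $O(\log W+1/\epsilon)$ subgraphs, where membership of an edge depends only on its weight. Within each subgraph, the weights differ by a factor of at most $(1/\epsilon)^{O(1/\epsilon)}$. From a $(1-\epsilon)$-\MWM of each subgraph, and with no further access to $G$, the reduction computes a $(1-O(\epsilon))$-\MWM of $G$. We rescale the weights of each subgraph and run our algorithm on all subgraphs in the same passes. Each run takes $\poly(1/\epsilon)$ passes and $n\cdot\poly(1/\epsilon)$ words. Dividing $\epsilon$ by a constant completes the proof.
\end{proof}

\end{document}
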